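# The Complexity of Sensitivity Bounds under Misspecified Latent-State Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen (2025) bounds a counterfactual over all stationary latent Markov processes in a Kullback–Leibler (KL) ball and computes the bounds by entropic optimal transport. We determine how tractable this computation can be made. We study dynamic logit models with a Gaussian AR(1) reference and a scalar latent state that enters utility linearly. The size $N$ of a problem counts its description, the magnitude of its coefficients and the inverse accuracy. At every fixed positive radius, approximating the bound on a welfare difference is NEXP-complete. Hence, with no unproved assumption, every deterministic algorithm needs time $2^{N^c}$ in the worst case, for some $c>0$. Without the KL constraint the problem is PSPACE-complete, so the constraint makes it strictly harder unless PSPACE = NEXP. Both hardness results hold for binary choice over three periods. With two periods the problem is NP-complete. We also construct models of size polynomial in $k$ whose welfare effect is positive under every stationary latent chain on $2^k$ grid points, yet negative under a process in the KL ball with the same average choice probabilities as the reference.

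## 1 Introduction

Counterfactuals in dynamic structural models depend on how agents expect latent variables to evolve. Applied work usually assumes an AR(1) process, and the data seldom confirm that choice. Chen (2025) therefore lets the transition kernel vary over a KL ball, keeps the stationary distribution fixed, and reports the range of a scalar parameter such as a change in consumer surplus.

The appeal of this approach is computational. Given the value function and the Lagrange multipliers, the search over kernels is an entropic optimal transport (EOT) problem, which the Sinkhorn algorithm solves quickly. A large radius is also offered as a tractable substitute for the nonparametric bounds, which drop the KL constraint. What remains is the outer search over value functions. Chen (2025, Section 6.2) observes that it may take many iterations, and the applications use simulated annealing on a grid. One might hope that a better algorithm or another dual would come with a polynomial guarantee.

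In this paper, we show that no deterministic algorithm has such a guarantee, and we identify the exact complexity of the bounds. We consider dynamic logit models in which a scalar Gaussian latent state enters utility linearly. The parameter of interest is a weighted sum of expected values, with weights of either sign. The number of observed states is part of the input, and algorithms may use resources polynomial in the coefficients and the inverse accuracy. The classification is as follows.

| Agent's horizon | Fixed radius $0<\delta<\infty$ | No KL constraint |
|---|---|---|
| Two periods | NP-complete | NP-complete |
| Three or more periods, or infinite | NEXP-complete | PSPACE-complete |

Here NEXP is nondeterministic exponential time and PSPACE is polynomial space. NEXP is known to be larger than both P and NP, so the lower bound at a fixed radius rests on no conjecture. The table also shows that the KL constraint, which simplifies the inner problem, makes the full problem harder unless PSPACE = NEXP.

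The proof has three steps. First, a welfare difference can approximate any even polynomial of degree six in the agent's one-step and two-step forecasts. Second, stationarity and iterated expectations link these forecasts across dates. A suitable polynomial then forces the worst-case process to carry out a long randomized computation, although each agent lives for only three periods. Third, the KL divergence charges for the memory used by that computation. A process that can afford to store a question, but little else, must answer it consistently. This lets the model check an exponentially long proof.

We then draw consequences for practice. Chen's robustness metric is NEXP-hard to compute, and so is deciding whether the estimated identified set is empty. Discretization can also fail badly. In an explicit family of models, every grid of less than exponential size reports at every radius that the sign of a welfare effect is robust, although it is not.

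These are worst-case results. The hard models have many observed states, and their welfare differences are inverse polynomially small relative to the utility scale. We do not contradict the duality theorems of Chen (2025), and we make no claim about the accuracy of that paper's empirical findings.

### 1.1 Related Literature

*Sensitivity analysis.* The closest work is Chen (2025), whose problem we study. Its December 2026 revision gives conditions for exponential convergence of the bounds as the radius grows. Schennach (2014) and Christensen and Connault (2023) reduce searches over latent distributions to finite-dimensional programs. Lam (2018) studies small perturbations of serial dependence. We know of no earlier complexity classification for sensitivity bounds over stationary kernels.

*Optimal transport.* Discrete two-marginal transport can be approximated in nearly linear time (Altschuler et al., 2017), and Eckstein and Nutz (2024) bound the error from regularization. Hardness is known with many marginals (Altschuler and Boix-Adserà, 2021) or in high dimension (Taşkesen et al., 2023). Our problem has two one-dimensional marginals. Its difficulty comes from the Bellman equation.

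*Complexity of dynamic decisions.* Wiesemann et al. (2013) prove that worst-case policy evaluation over non-rectangular sets of transition matrices is strongly NP-hard. Li (2025) and arXiv:2612.22698 give further results, including undecidability of exact policy existence in the latter. There the adversary chooses the entries of a finite matrix. Here it chooses a kernel on a continuum, which the agent knows and responds to. Games against nature characterize PSPACE (Papadimitriou, 1985; Shamir, 1992). NEXP arises with separated provers or controllers (Babai et al., 1991; Bernstein et al., 2002; Rabinovich et al., 2003). We build on these proof systems. Our contribution is to show that a short-lived logit agent can act as the verifier, and that a KL ball can replace the separation between provers.

**Outline:** Section 2 defines the problem and states the classification. Section 3 constructs the hard models. Section 4 treats the sensitivity measures, and Section 5 treats algorithms and grids. Section 6 concludes. Appendix A contains the proofs.

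**Notation:** For vectors, $|\cdot|$ is the maximum norm. For random vectors, $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. Entropy $H$ and mutual information $I$ use natural logarithms. A prime marks the next period. Constants, including those in $O(\cdot)$ and in polynomial bounds, may depend on the fixed parameters $\beta,\rho,\delta$ and on the language being reduced.

## 2 Framework for Time-Homogeneous Models

### 2.1 Definition of Perturbation Set

Fix a rational $\rho\in(-1,1)$ and let $\nu_0=N(0,1)$. The reference $F_0$ is the law of two consecutive values $(\xi,\xi')$ of the Gaussian AR(1) process with marginal $\nu_0$ and autocorrelation $\rho$. Let $\Pi(\nu_0,\nu_0)$ be the set of laws on $\mathbb R^2$ with both marginals $\nu_0$. For rational $\delta>0$, define
$$\mathcal F_\delta:=\{F\in\Pi(\nu_0,\nu_0): D_{KL}(F\|F_0)\le\delta\},\qquad \mathcal F_\infty:=\Pi(\nu_0,\nu_0).$$
Each $F$ defines a stationary Markov chain $(\xi_t)$. We call $F$ *symmetric* if it is invariant under $(\xi,\xi')\mapsto(-\xi,-\xi')$.

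### 2.2 The Model

We use Example 1 of Chen (2025), with known utility parameters. Fix a rational discount factor $\beta\in(0,1)$. A model has a finite set $\mathcal X$ of observed states, actions $j=1,\dots,J$, transition probabilities $G_j(x'|x)$, and utilities
$$u_j(x,\xi)=\theta_{0j}(x)+\theta_{1j}(x)\,\xi .$$
Under $F$, the value functions solve
$$v_j(x,\xi)=u_j(x,\xi)+\beta\sum_{x'}G_j(x'|x)\,\mathbb E_F[V(x',\xi')\mid\xi],\qquad V=\log\Big(\frac1J\sum_j e^{v_j}\Big). \tag{1}$$
This normalization of $V$ differs from the usual one by a constant. The average conditional choice probabilities (CCPs) and the scalar parameter are
$$P(F):=\Big(\mathbb E_{\nu_0}\frac{e^{v_j(x,\xi)}}{\sum_i e^{v_i(x,\xi)}}\Big)_{j,x},\qquad S(F):=\sum_x\mu(x)\,\mathbb E_{\nu_0}V(x,\xi),$$
where the weights $\mu$ are given. If $\sum_x\mu(x)=0$, then $S$ is a *welfare difference*. It is the change in surplus from a policy that moves a population between observed states.

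A model has *depth* $T$ if it contains an absorbing state $\dagger$ with zero utilities that is reached within $T$ transitions from every state, whatever the actions. A model with horizon $T$ has depth $T$ once age is included in $x$.

### 2.3 The Bound and Its Complexity

As in Chen (2025, Section 4.1), the data $P$ are matched up to a tolerance $\epsilon$:
$$\kappa(\delta,P,\epsilon):=\inf\{S(F):F\in\mathcal F_\delta,\ |P(F)-P|\le\epsilon\},\qquad \inf\emptyset=+\infty .$$
Changing the sign of $\mu$ gives the upper bound.

**Definition 1.** An instance of $\mathrm{Bound}(\delta)$ consists of a model, weights $\mu$, data $P$, a threshold $\bar s$ and an accuracy $\epsilon\in(0,1]$, all rational. Its *size* $N$ is its bit length, plus $1/\epsilon$, plus the largest absolute value of a utility coefficient or weight. It is a *yes instance* if $\kappa(\delta,P,\epsilon)<\bar s$, and a *no instance* if $\kappa(\delta,P,2\epsilon)>\bar s+\epsilon$.

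An algorithm must distinguish yes instances from no instances and may answer arbitrarily on the rest. Computing the bound to within $\epsilon/2$ suffices. Resources are measured in $N$, and hardness refers to polynomial-time many-one reductions.

**Theorem 1.** *The following hold.*

1. *(KL bounds) For every fixed $\delta\in(0,\infty)$, $\mathrm{Bound}(\delta)$ is NEXP-complete. It is NEXP-hard at depth three.*
2. *(Nonparametric bounds) $\mathrm{Bound}(\infty)$ is PSPACE-complete. It is PSPACE-hard at depth three.*
3. *(Two periods) For every fixed $\delta\in(0,\infty]$, $\mathrm{Bound}(\delta)$ restricted to depth two is NP-complete.*

*All the hard instances have $J=2$, $\sum_x\mu(x)=0$ and $|P-P(F_0)|\le\epsilon$. In the yes instances, some $F\in\mathcal F_\delta$ has $P(F)=P(F_0)$ and $S(F)<\bar s$. In the no instances, every $F\in\mathcal F_{\delta+\epsilon}$ has $S(F)>\bar s+\epsilon$.*

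The last paragraph shows that hardness does not come from the moment conditions. The reference model fits the data. The lower bounds hold whether its CCPs are imposed exactly, approximately, or not at all.

## 3 Construction of the Hard Models

### 3.1 Welfare as a Polynomial in Forecasts

It is convenient to let the agent observe more than $\xi$. A *latent chain* is a stationary Markov chain $(X_t)$ on a standard Borel space, together with a square-integrable real variable $\zeta_t=\zeta(X_t)$. In (1), utility then depends on $\zeta_t$ and expectations are conditional on $X_t$. Each $F$ gives a latent chain with $X_t=\zeta_t=\xi_t$.

For an integer $m$ and a width $\Delta\le1/(4m)$, define for $i=0,\dots,m-1$
$$c_i=(2i+1)\Delta,\qquad g_i(\xi)=\Big(1-\frac{|\xi-c_i|}{\Delta}\Big)_+,\qquad f_i(\xi)=\frac2\Delta\big(g_i(\xi)-g_i(-\xi)\big).$$
The $f_i$ are odd and are nonzero on disjoint subsets of $[-\frac12,\frac12]$. The normal density exceeds $1/4$ there, so $\int|f_i|\,d\nu_0>1$. The agent's forecasts are the vectors
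$$Y:=\mathbb E[f(\zeta_1)\mid X_0],\qquad M:=\mathbb E[f(\zeta_2)\mid X_0]=\mathbb E[Y'\mid X_0].$$

**Lemma 1.** *Let $Q$ be an even polynomial in $2m$ variables, of degree at most six, with integer coefficients and $Q(0)=0$. Let $1/\gamma$ be a positive integer. In time polynomial in $m$, $1/\gamma$ and the largest absolute coefficient of $Q$, one can construct a width $\Delta$ and a binary choice model of depth three and polynomial size, with $\sum_x\mu(x)=0$, such that:*

1. *Under every latent chain, $|\sum_x\mu(x)V(x,X_0)-Q(Y,M)|\le\gamma$ almost surely.*
2. *Under $F_0$, $|Q(Y,M)|\le\gamma$.*
3. *Every symmetric $F\in\mathcal F_\infty$ has $P(F)=P(F_0)$. This vector is computable to inverse polynomial accuracy in polynomial time.*

*If $Q$ does not involve $M$, the model has depth two.*

The next lemma shows that the forecasts can follow any finite Markov chain on a fraction $\alpha$ of the latent space. The KL cost is roughly $\alpha$ times the entropy of that chain.

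**Lemma 2.** *Take the model of Lemma 1. Let $(U_t)$ be a stationary Markov chain on a finite set, with labels $z(U_t)\in\{0,1\}^m$. For every $\alpha\in(0,1]$ there is a symmetric $F\in\mathcal F_\infty$ with*
$$D_{KL}(F\|F_0)\le\alpha\big(H(U_0)+\log(1/\alpha)+C_0\big),\qquad S(F)\le\alpha\,\mathbb E\,Q\big(z(U_0),\mathbb E[z(U_1)|U_0]\big)+3\gamma ,$$
*where $C_0$ depends only on $\rho$.*

### 3.2 The KL Radius as a Memory Budget

A *protocol* consists of a length $L\ge2$ that is a power of two, a width $k$, and Boolean circuits $\Phi$ and $\mathrm{Win}$. A register starts at $y_0=0^k$. At step $s=0,\dots,L-1$ a fair coin $r_s$ is tossed. A player who has seen the whole history then chooses a bit $a_s$, and the register becomes $y_{s+1}=\Phi(s,y_s,r_s,a_s)\in\{0,1\}^k$. The player wins if $\mathrm{Win}(y_{L-1})=1$.

A strategy is *Markov* if $a_s$ is a function of $(s,y_s,r_s)$. Its *memory* is $h=L^{-1}\sum_{s<L}H(y_s)$. A pair $(s,y)$ is a *position*. For $K\le\infty$, define
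$$\mathrm{val}(K):=\max\ \frac1L\sum_{s<L}\Pr\big(\text{the player wins and }(s,y_s)\in\mathcal Y\big).$$
The maximum is over all strategies, possibly randomized, and all sets $\mathcal Y$ of at most $K$ positions. Thus $\mathrm{val}(\infty)$ is the best winning probability.

**Proposition 1.** *Let a protocol and a positive integer $1/\gamma$ be given. In time polynomial in $L$, $1/\gamma$ and the circuit sizes, one can construct a model as in Lemma 1 with the following properties, where $C_1$ depends only on $\rho$.*

1. *$|S(F_0)|\le2\gamma$.*
2. *Suppose a Markov strategy with memory $h$ always wins. Then for every $\alpha\in(0,1]$, some symmetric $F\in\mathcal F_\infty$ satisfies*
$$D_{KL}(F\|F_0)\le\alpha\big(h+\log(L/\alpha)+C_1\big),\qquad S(F)\le-\alpha+3\gamma .$$
3. *For every $F\in\mathcal F_\infty$ and every finite $K$ with $\log(\gamma^2K)>C_1$,*
$$S(F)\ge-\mathrm{val}(K)-\frac{D_{KL}(F\|F_0)}{\log(\gamma^2K)-C_1}-4\gamma .$$
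4. *Every latent chain has $S\ge-\mathrm{val}(\infty)-2\gamma$. If the chain has at most $K$ states, then $S\ge-\mathrm{val}(K)-2\gamma$.*

Informally, the lower bound at radius $\delta$ is about $-\delta/h$, where $h$ is the least memory needed to win. The nonparametric bound asks only whether the player can win. This difference separates the first two parts of Theorem 1.

## 4 Interpreting the Results

### 4.1 Global Sensitivity

A researcher may want to know only whether a conclusion is very robust or very fragile. Even this is hard to decide.

**Theorem 2.** *Fix $\delta\in(0,\infty)$. Consider binary choice models of depth three with a welfare difference satisfying $|S(F_0)-1|\le0.01$. It is PSPACE-hard to distinguish the following cases:*

1. *Some $F\in\mathcal F_\delta$ has $P(F)=P(F_0)$ and $S(F)\le-1$.*
2. *Every $F\in\mathcal F_\infty$ has $S(F)\ge0.99$.*

### 4.2 The Robustness Metric

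Following Spini (2021), Chen (2025, Section 5.3) reports the smallest divergence at which $S(F)\le\bar s$ is compatible with the data. Take the instances of Theorem 1(1) with data $P(F_0)$. The metric is at most $\delta$ in the yes instances and at least $\delta+\epsilon$ in the no instances. It is therefore NEXP-hard to approximate within $\epsilon/3$. The same difficulty affects the smallest radius that fits the data, whatever the parameter of interest.

**Corollary 1.** *Fix $\delta\in(0,\infty)$. It is NEXP-complete to distinguish whether some $F\in\mathcal F_\delta$ has $|P(F)-P|\le\epsilon$ or none has $|P(F)-P|\le2\epsilon$. Hardness holds for binary choice at depth four.*

## 5 Limits of Practical Implementation

### 5.1 Running Time

**Corollary 2.** *Fix $\delta\in(0,\infty)$. There is $c>0$ such that no deterministic algorithm solves $\mathrm{Bound}(\delta)$ in time $O(2^{N^c})$, even for binary choice at depth three. The problem is also not in NP.*

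In particular, no representation of near-worst-case kernels is always short and quickly checkable. Corollary 2 does not cover randomized methods such as simulated annealing. A randomized polynomial-time method with bounded error would imply BPP = NEXP.

### 5.2 Discretization

The November 2025 version of Chen (2025) discretizes the latent state on 51 or 99 points. A scalar state might seem to need only a modest grid. The following example, which uses no complexity theory, shows otherwise.

**Theorem 3.** *Fix $\delta\in(0,\infty)$. For every large $k$ there is an explicit binary choice model of depth three and size polynomial in $k$, with a welfare difference $S$, such that:*

1. *$|S(F_0)-1|\le0.01$.*
2. *$S\ge0.99$ under every stationary Markov chain on at most $2^k$ grid points, whatever the points and the transition matrix.*
3. *Some $F\in\mathcal F_\delta$ has $P(F)=P(F_0)$ and $S(F)\le-1$.*

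On any such grid the lower bound stays at or above $0.99$ as the radius grows, so the sign of the effect appears robust. The grid fails because the latent state also carries the agent's information about the future. A grid that is fine enough for current payoffs can be far too coarse for that information.

## 6 Conclusion

For dynamic logit models with a scalar Gaussian latent state, bounds on welfare differences at inverse polynomial accuracy are NEXP-complete at any fixed positive KL radius and PSPACE-complete without the constraint. Three periods suffice for both results, while two periods give NP-completeness. A polynomial guarantee must therefore restrict the problem further. Natural candidates are a bounded number of observed states, a fixed accuracy relative to the utility scale, or quantitative smoothness of the perturbed kernel. Our lower bounds do not cover these cases.

## Appendix A. Proofs

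### A.1 Supporting Lemmas

For $w\in\mathbb R^{\mathcal X}$, define
$$\Gamma_x(\zeta,w):=\log\Big(\frac1J\sum_j\exp\Big(u_j(x,\zeta)+\beta\sum_{x'}G_j(x'|x)w_{x'}\Big)\Big).$$
Then $|\Gamma(0,0)|\le N$, and $\Gamma$ is $N$-Lipschitz in $\zeta$ and $\beta$-Lipschitz in $w$. Under a latent chain, the continuation values $W(X_0)=\mathbb E[V(\cdot,X_1)|X_0]$ solve
$$W(X_0)=\mathbb E[\Gamma(\zeta_1,W(X_1))\mid X_0]. \tag{2}$$
By stationarity, the right side is a $\beta$-contraction in both $L^1$ and $L^2$. Hence $W$ is unique and $\|W\|_2\le N(1+\|\zeta_0\|_2)/(1-\beta)$. A function whose residual in (2) has $L^1$ norm $\eta$ is within $\eta/(1-\beta)$ of $W$ in $L^1$. Moreover, $(S,P)=\mathbb E\,\Sigma(\zeta_0,W(X_0))$ for an explicit map $\Sigma$ whose Lipschitz constant is polynomial in $N$.

Define the *cost* of a latent chain by
$$\mathcal D:=I(X_0;X_1)+\tfrac12\log(1-\rho^2)+\frac{\rho^2-\rho\,\mathbb E[\zeta_0\zeta_1]}{1-\rho^2}. \tag{3}$$
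For the chain given by $F\in\mathcal F_\infty$, the formula for the Gaussian density gives $\mathcal D=D_{KL}(F\|F_0)$.

A *table* is a latent chain on a finite set, with pair law $\pi$, whose states $i$ carry a second label $w(i)\in\mathbb R^{\mathcal X}$. Its *report* is $\mathbb E\,\Sigma(\zeta_0,w(X_0))$. With $\mathcal W_2$ the Wasserstein distance, its *error* is
$$\mathcal W_2(\mathrm{law}(\zeta_0),\nu_0)+\big\|w(X_0)-\mathbb E[\Gamma(\zeta_1,w(X_1))|X_0]\big\|_1 .$$
The next lemma uses continuation values as states, as in Abreu et al. (1990), together with the block approximation of Carlier et al. (2017).

**Lemma 3.** *There is a polynomial $R=R(N)\ge1$ such that the following hold for $\eta\in(0,1)$.*

1. *For every table with error at most $\eta$, some $F\in\mathcal F_\infty$ has $(S(F),P(F))$ within $R\eta$ of the report and $D_{KL}(F\|F_0)$ at most the table's cost plus $R\eta$.*
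2. *For every latent chain with $\zeta_0\sim\nu_0$, some table has error at most $R\eta$, a report within $R\eta$ of the chain's $(S,P)$, and cost at most the chain's cost plus $R\eta$. Its states are its label pairs, whose coordinates are odd multiples of $\eta$ in $[-1/\eta,1/\eta]$.*
3. *Suppose the chain in part 2 has an involution that preserves the law of $(X_0,X_1)$ and changes the sign of $\zeta$. Then there are symmetric $F\in\mathcal F_\infty$ whose $(S,P)$ is arbitrarily close to the chain's, and whose divergence exceeds its cost by arbitrarily little.*
4. *For $F\in\mathcal F_\infty$ and $F_t=(1-t)F+tF_0$, the map $t\mapsto(S(F_t),P(F_t))$ is $R$-Lipschitz on $[0,1]$, and $D_{KL}(F_t\|F_0)\le(1-t)D_{KL}(F\|F_0)$.*

*Proof.* (1) Discard null states and order the others by $\zeta$. Cut $\mathbb R$ into consecutive intervals $\Xi_i$ with $\nu_0(\Xi_i)=\pi(i)$, and let $i(\xi)$ index the interval containing $\xi$. Give $F$ the density $\pi(i,i')/(\pi(i)\pi(i'))$ on $\Xi_i\times\Xi_{i'}$ relative to $\nu_0\otimes\nu_0$. It has the same mutual information as the table.

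The monotone coupling is optimal, so $\|\xi-\zeta(i(\xi))\|_2\le\eta$. The product moment in (3) therefore changes by at most $3\eta$. The function $w(i(\xi))$ has residual at most $(N+1)\eta$ in (2) under $F$. The contraction bound and the Lipschitz property of $\Sigma$ complete the proof.

(2) Let $[y]$ be the permitted value nearest to $y$, taken coordinatewise. Since $|[y]-y|\le2\eta+\eta|y|^2$, we have
$$\|[\zeta_0]-\zeta_0\|_2\le4\eta,\qquad \|[W]-W\|_1\le\eta(2+\|W\|_2^2).$$
Let $i_t=([\zeta_t],[W(X_t)])$ and let $\pi$ be the law of $(i_0,i_1)$. Conditioning (2) on $i_0$ bounds the table's residual by $2\|[W]-W\|_1+4N\eta$. The report and the product moment change by at most a polynomial multiple of $\eta$. Finally, $I(i_0;i_1)\le I(X_0;X_1)$.

(3) The proof of part 2 also works if $i_t$ records, in addition, the labels of the image of $X_t$ under the involution. The involution then acts on the table, preserves $\pi$, and changes the sign of the nonzero label $[\zeta]$. In part 1, order the states so that the involution reverses the order. The resulting $F$ is symmetric. Let $\eta\to0$.

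(4) Under $F_{t'}$, the solution $W$ for $F_t$ has residual at most $2|t-t'|\,\|\Gamma(\xi,W)\|_1$. The last claim is convexity of the divergence. ∎

Next, consider a circuit of NAND gates with wires $0,\dots,m-1$. Wire $0$ carries the constant $1$, and one wire $e$ is designated. Let $z(\chi)\in\{0,1\}^m$ list the wire values on input $\chi$, and call $\chi$ *admissible* if $z_e(\chi)=0$. Define
$$\mathcal Z:=\{0\}\cup\{\pm z(\chi):\chi\text{ admissible}\},$$
$$\Psi_1(y):=(y_0^3-y_0)^2+\sum_i(y_i^2-y_0y_i)^2+\sum_{g=\mathrm{NAND}(i,j)}(y_0y_g-y_0^2+y_iy_j)^2+y_e^2 .$$
This polynomial is even, has degree six, and vanishes on $\mathcal Z$.

**Lemma 4.** *Every $y\in\mathbb R^m$ is within $23\,\Psi_1(y)^{1/4}$ of $\mathcal Z$.*

*Proof.* Let $t=\Psi_1(y)^{1/4}$. Each expression that is squared in $\Psi_1$ has absolute value at most $t^2$. Let $z_0\in\{-1,0,1\}$ be nearest to $y_0$, at distance $d$. The other two points are at distance at least $\max(d,\frac12)$, so $d^2/2\le t^2$ and $d\le2t$. Each $y_i$ is within $t$ of $0$ or of $y_0$. Hence there is $z\in\{0,z_0\}^m$ with $|y-z|\le3t$.

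If $z\in\mathcal Z$, we are done. Otherwise $z_e$ or some gate expression is a nonzero integer at $z$. Each product of two coordinates changes by at most $6t+9t^2$ between $z$ and $y$, so $1\le18t+28t^2$. Then $t>1/20$ and $|y-0|\le1+3t\le23t$. ∎

We use two published results on proof systems.

*Projection PCPs* (Ben-Sasson and Viola, 2014). Fix a language in NEXP. From an input one can compute, in polynomial time, maps $q_1,\dots,q_t$ from a string $\omega$ of random bits to addresses, and a decision circuit on $t$ bits. Each output bit of each $q_i$ is a constant, a bit of $\omega$, or the negation of such a bit. If the input is in the language, some assignment of bits to addresses makes the circuit accept the bits at $q_1(\omega),\dots,q_t(\omega)$ for every $\omega$. Otherwise, every assignment is accepted for at most half of all $\omega$.

*Parallel repetition* (Dinur and Steurer, 2014, Corollary 1.2, following Rao, 2011). A projection game is a two-prover game in which, given the referee's coins, each answer of the first prover leaves at most one acceptable answer for the second. If its value is at most $1-\eta$, its $b$-fold parallel repetition has value at most $(1-\eta^2/16)^b$.

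**Lemma 5.** *Fix a language in NEXP. From an input of length $n$ one can compute, in polynomial time, an integer $d\le\mathrm{poly}(n)$ and circuits $q(\omega,\iota)$, $\mathrm{proj}(\iota,\mathsf a)$ and $\mathrm{Dec}(\mathsf a)$ with the following properties. Let $\omega,\iota$ be independent uniform strings. Say that maps $\mathsf A,\mathsf B$ succeed if $\mathrm{Dec}(\mathsf A(\omega))=1$ and $\mathrm{proj}(\iota,\mathsf A(\omega))=\mathsf B(q(\omega,\iota))$.*

1. *Each value taken by $q(\omega,\iota)$ has probability in $(2^{-d-1},2^{-d}]$.*
2. *If the input is in the language, some $\mathsf A,\mathsf B$ always succeed.*
3. *Otherwise, all $\mathsf A,\mathsf B$ succeed with probability at most $2^{-n}$.*

*Proof.* Take the projection PCP, and repeat queries so that $t$ is a power of two. Form the two-prover game of Fortnow et al. (1994). The first prover receives $\omega$ and must return $t$ bits that the decision circuit accepts. The second receives $q_i(\omega)$ for a uniform $i$ and must return the $i$th of those bits. This projection game has value $1$ or at most $1-1/(2t)$. After $64t^2n$ repetitions its value is $1$ or at most $2^{-n}$. Let $\omega$ now collect the first prover's questions, $\iota$ the indices, and $q$ the second prover's questions.

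It remains to flatten the law of $q$. The probability $p(q)$ of a given value is computable in polynomial time. Indeed, each $q_i$ takes a given value either never, or exactly when the bits it reads have prescribed values, and the repetitions are independent. Let $d$ be the total number of coins, so that $p(q)\ge2^{-d}$ on the range. Add $d$ new coins to $\iota$, and append the first $\lceil\log_2(2^dp(q))\rceil$ of them to the question, padded with zeros. This gives part 1. The new coins only give the second prover private randomness, so the value is unchanged. ∎

### A.2 Proofs in Section 2

#### A.2.1 Proof of Theorem 1: Membership

Call a table *$\eta$-good* if its error is at most $\eta$, its cost is at most $\delta+\eta$, it reports $S\le\bar s+\eta$, and it reports CCPs within $\epsilon+\eta$ of $P$.

There is $\eta_0=1/\mathrm{poly}(N)$ such that a no instance has no $\eta_0$-good table. To see this, apply Lemma 3(1) to such a table. If $\delta<\infty$, then apply Lemma 3(4) with $t=(R+1)\eta_0/\delta$. For small $\eta_0$ this yields $F\in\mathcal F_\delta$ with $S(F)\le\bar s+\epsilon$ and $|P(F)-P|\le2\epsilon$.

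In a yes instance, Lemma 3(2) gives an $R\eta$-good table for every $\eta$. We take $\eta$ to be a sufficiently small inverse polynomial. It suffices to turn this table into an $\eta_0/2$-good table that can be checked to accuracy $\eta_0/8$ within the stated resources.

*NEXP.* The table has $K\le2^{\mathrm{poly}(N)}$ states. A pair law with equal marginals is a nonnegative combination of at most $K^2$ directed cycles. Round the coefficients down to multiples of $2^{-b}$ and put the lost mass on a loop. The marginals remain equal, and $\pi$ moves by at most $\upsilon=K^32^{-b}$ in total variation.

The report and the residual $\sum_i|\sum_{i'}\pi(i,i')(w(i)-\Gamma(\zeta(i'),w(i')))|$ are Lipschitz in $\pi$ with polynomial constants. The Wasserstein term and the cost change by at most $\mathrm{poly}(N)\sqrt\upsilon$. A polynomial $b$ therefore suffices. Guess the rounded table and check it in exponential time.

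*PSPACE when $\delta=\infty$.* The cost is now irrelevant. We sample a tree from the table, in the manner of Kearns et al. (2002). The root has $b$ children drawn independently from the stationary law. Each node at depth $1,\dots,L-1$ has $b$ children drawn independently from the transition law of its state. The non-root nodes form a new table, which moves to a uniform child, and from depth $L$ to a uniform child of the root. Its stationary law gives mass $1/(Lb^s)$ to each node at depth $s$.

Let $\bar R$ be a polynomial bound on $|w|$, $|\Gamma|$ and $|\Sigma|$ over the permitted labels. The expected residual exceeds the old one by at most $|\mathcal X|\bar R/\sqrt b+2\bar R/L$. Each coordinate of the report, and each probability in the law of $\zeta$, is an average of $b$ independent bounded terms, one for each subtree of the root. Its mean is the old value. Hence, for polynomial $b$ and $L$, some tree is $O(R\eta)$-good.

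Guess the labels of such a tree in depth-first order. Store the current path, the partial sums of $\Gamma$ along it, and running totals for the residual, the report and the law of $\zeta$. Bound the contribution of the leaves to the residual by $2\bar R/L$. This uses polynomial space, and nondeterministic polynomial space equals PSPACE (Savitch, 1970).

*NP at depth two.* Let $\mathcal X_1$ be the set of states that can be reached by a transition. Both $\Gamma$ and $\Sigma$ use only the coordinates of $w$ in $\mathcal X_1$, and $V(x,\xi)=\Gamma_x(\xi,0)$ for $x\in\mathcal X_1$.

Take an $F$ witnessing a yes instance. Put $c=[\xi]$, and let the probability vector $\mathsf p$ be the conditional law of $[\xi']$ given $\xi$. For $x\in\mathcal X_1$, set $w_x=\sum_{c'}\mathsf p_{c'}\Gamma_x(c',0)$. On these coordinates $w$ is within $4N\eta$ of $W$ in $L^1$. By Carathéodory's theorem, a law on polynomially many pairs $(c,\mathsf p)$ preserves the law of $c$ and the means of
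$$\mathsf p,\qquad H(\mathsf p),\qquad c\sum_{c'}c'\,\mathsf p_{c'},\qquad \Sigma(c,w).$$

Use these pairs as states. From $(c,\mathsf p)$, draw $c'$ from $\mathsf p$, and then draw the next pair from the new law conditional on $c'$. This chain is stationary because $\mathbb E\,\mathsf p$ is the law of $c$. Its mutual information is $H([\xi'])-\mathbb EH(\mathsf p)\le I(\xi;\xi')$. Equation (2) holds exactly on $\mathcal X_1$, and we use it to define the remaining coordinates of $w$. For small $\eta$ this table is $\eta_0/4$-good. Round its labels and probabilities to obtain a polynomial certificate. ∎

#### A.2.2 Proof of Theorem 1: Hardness

In each reduction, $P$ is a rational vector within $\epsilon$ of $P(F_0)$. The witnesses are symmetric, so they satisfy $P(F)=P(F_0)$ by Lemma 1(3). By padding, we may assume that the input length $n$ is large.

*NEXP.* Take the circuits of Lemma 5 and define a protocol as follows.

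1. Copy coins into the register to form $\omega$.
2. Copy the player's moves to form $\mathsf a$.
3. Copy further coins to form $\iota$.
4. Overwrite the register with $(\mathrm{Dec}(\mathsf a),q(\omega,\iota),\mathrm{proj}(\iota,\mathsf a))$, padded with zeros.

These operations take $L_0$ steps and width $k$, both polynomial in $n$. The register then stays unchanged, and the player wins if its first bit is $1$. Let $\gamma=(d+n)^{-2}$ and let $L$ be the least power of two above $L_0k/\gamma$. Apply Proposition 1, and put
$$\alpha_1=\frac{\delta}{(d+n/8)\log2},\qquad \alpha_2=\frac{\delta}{(d+n/4)\log2}.$$

Suppose the input is in the language. Writing $\mathsf A(\omega)$ is a Markov strategy that always wins. From step $L_0$ on, the register is a function of $q$, which takes fewer than $2^{d+1}$ values. So $h\le(d+2)\log2$. Since $\log(L/\alpha_1)=O(\log n)$, Proposition 1(2) gives a symmetric $F\in\mathcal F_\delta$ with
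$$S(F)\le-\alpha_1+3\gamma .$$

Suppose the input is not in the language, and let $K=2^{d+n/2}$. We bound $\mathrm{val}(K)$ by a list argument of the kind used by Lund and Yannakakis (1994). Fix a strategy and a set $\mathcal Y$ of at most $K$ positions. Condition on the player's private randomness and on the coins tossed while $\mathsf a$ is written. Then $\mathsf a=\mathsf A(\omega)$ for some map $\mathsf A$, and $\omega,\iota$ remain independent and uniform.

For each question $q$, list the answers $\mathsf b$ for which the register $(1,q,\mathsf b)$ occurs in $\mathcal Y$. At most $2^{d-n/4}$ questions have lists longer than $2^{3n/4}$, and their total probability is at most $2^{-n/4}$. The other lists are covered by at most $2^{3n/4}$ maps $\mathsf B$. Each of these succeeds with $\mathsf A$ with probability at most $2^{-n}$. Therefore
$$\mathrm{val}(K)\le L_0/L+2\cdot2^{-n/4}\le2\gamma .$$
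Also $\log(\gamma^2K)-C_1\ge(d+n/4)\log2\ge1$. By Proposition 1(3), every $F\in\mathcal F_{\delta+\gamma}$ has
$$S(F)\ge-\alpha_2-7\gamma .$$

Finally, $\alpha_1-\alpha_2\ge\delta n\gamma/8\ge13\gamma$. Take $\epsilon=\gamma$ and a rational $\bar s\in(-\alpha_1+3\gamma,-\alpha_1+4\gamma)$.

*PSPACE.* Apply Theorem 2 with $\bar s=0$ and $\epsilon=1/2$. Its proof in Section A.4 does not use Theorem 1.

*NP.* Given an instance of circuit satisfiability, let wire $e$ equal $0$ exactly on the satisfying inputs. Fix $\alpha$ with $1/\alpha$ an integer and $\alpha(\log(1/\alpha)+C_0)\le\delta$. Let $\gamma=\alpha/10$ and $\Lambda=23^4/\gamma$. Lemma 1 with $Q=\Lambda\Psi_1(Y)-Y_0^2$ gives a model of depth two.

If the circuit is satisfiable, apply Lemma 2 to a constant chain labeled by the wires of a satisfying input. This gives a symmetric $F\in\mathcal F_\delta$ with $S(F)\le-\alpha+3\gamma$. Otherwise $\mathcal Z=\{0\}$, and Lemma 4 gives $Q\ge\Lambda\Psi_1-23^2\Psi_1^{1/2}\ge-\gamma$. Then $S(F)\ge-2\gamma$ for every $F$. Take $\bar s=-\alpha/2$ and $\epsilon=\gamma$. ∎

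### A.3 Proofs in Section 3

#### A.3.1 Proof of Lemma 1

*Choice of $\Delta$.* Let $\varphi(y|\xi)$ be the AR(1) transition density. Its derivative in $y$ is uniformly bounded, and $\int_0^\infty f_i=2$. Under $F_0$,
$$|Y_i|=\Big|\int_0^\infty f_i(y)\big(\varphi(y|\xi)-\varphi(-y|\xi)\big)dy\Big|=O(m\Delta),$$
and the same bound holds for $M$. Since $Q(0)=0$, an inverse polynomial $\Delta$ gives part 2.

*Polynomials from logit values.* Let $\ell=\log\cosh$. With two actions, $V=\frac{v_1+v_2}2+\ell(\frac{v_1-v_2}2)$. All derivatives of $\ell$ of positive order are bounded, and $\ell^{(2)}(0)=1$, $\ell^{(4)}(0)=-2$, $\ell^{(6)}(0)=16$. We obtain monomials by differencing, as in Leshno et al. (1993). For $d\in\{2,4,6\}$ and $y\in\mathbb R^d$,
$$\sum_{\sigma\in\{\pm1\}^d}\sigma_1\cdots\sigma_d\,\ell(\eta\,\sigma\cdot y)=\eta^d\,y_1\cdots y_d\int_{[-1,1]^d}\ell^{(d)}(\eta\,t\cdot y)\,dt .$$
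Dividing by $(2\eta)^d\ell^{(d)}(0)$ gives $y_1\cdots y_d$ with error $O(\eta|y|^{d+1})$. Repeated variables are allowed. With $\eta$ inverse polynomial, we obtain
$$\Big|Q(y)-\sum_\lambda\mu_\lambda\,\ell(\lambda\cdot y)\Big|\le\gamma/2\quad\text{for all }y\in\mathbb R^{2m}\text{ with }|y|\le2/\Delta. \tag{4}$$
There are polynomially many rational vectors $\lambda$, each with $\sum_i|\lambda_i|\le1$. The $\mu_\lambda$ are rational and polynomially bounded.

*Forecasts from later choices.* Each $f_i$ is a difference of two butterfly spreads (Breeden and Litzenberger, 1978). With the list $\mathcal C_i=(c_i-\Delta,\ c_i+\Delta,\ -c_i,\ -c_i)$,
$$f_i(\xi)=\Delta^{-2}\sum_{c\in\mathcal C_i}\big(|\xi-c|-|\xi+c|\big).$$
For an integer $B$, define $\tilde f_i$ by replacing each $|z|$ with $\ell(Bz)/B$. Then $\tilde f_i$ is odd and $|\tilde f_i-f_i|\le3/(B\Delta^2)$. Let $\tilde Y,\tilde M$ be the corresponding forecasts.

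Besides $\dagger$, the model has the following states. Utilities are zero unless stated.

- For each $c$ in a list $\pm\mathcal C_i$, the state $x_c$ has utilities $\pm B(\xi-c)$ and moves to $\dagger$. Its value is $\ell(B(\xi-c))$.
- For each such $c$, the state $x_c^{\rm wait}$ moves to $x_c$ under both actions.
- For each $\lambda$ there is a state $x_\lambda$. Let $\lambda_i$ be the coefficient of $Y_i$, with sign $\sigma$. For each entry $c$ of $\mathcal C_i$, action 1 moves to $x_{\sigma c}$ and action 2 moves to $x_{-\sigma c}$, each with probability $2|\lambda_i|/(\beta B\Delta^2)$. Coefficients of $M_i$ are treated in the same way, using the waiting states and $\beta^2$ in place of $\beta$. The remaining probability goes to $\dagger$.
- For each $\lambda$, both actions at the state $\bar x_\lambda$ use the average of the two transition laws at $x_\lambda$.

The probabilities are valid when $B\ge8/(\beta\Delta)^2$. At $x_\lambda$ we have $v_1-v_2=2\lambda\cdot(\tilde Y,\tilde M)$, so
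$$V(x_\lambda,X_0)-V(\bar x_\lambda,X_0)=\ell\big(\lambda\cdot(\tilde Y,\tilde M)\big).$$
Set $\mu(x_\lambda)=-\mu(\bar x_\lambda)=\mu_\lambda$, and set the other weights to zero. Since $\ell$ is 1-Lipschitz and $|(Y,M)|\le2/\Delta$, (4) gives part 1 for a polynomially large $B$. The waiting states can be omitted if $Q$ does not involve $M$.

*Choice probabilities.* At $x_c$ the average CCP is a one-dimensional integral against $\nu_0$. If $F$ is symmetric, then $\tilde Y$ and $\tilde M$ are odd functions of $\xi$, so the average CCP at $x_\lambda$ is $1/2$. At all other states the two actions coincide. Since $F_0$ is symmetric, part 3 follows. ∎

#### A.3.2 Proof of Lemma 2

We build a latent chain with two closed classes. With probability $1-\alpha$ it is the reference process. With probability $\alpha$ its state is $(\sigma,U_t,\zeta_t)$, where $\sigma$ is a fair sign that never changes and is independent of $(U_t)$. Given the current state, $U_{t+1}$ follows its own transition law. Independently, $\zeta_{t+1}$ is drawn from the density
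$$1+\sigma\sum_i z_i(U_t)\,\frac{\operatorname{sgn}f_i(\cdot)}{\int|f_i|\,d\nu_0}$$
relative to $\nu_0$. This function is nonnegative and integrates to one. Averaging over $\sigma$ shows that $\zeta_t\sim\nu_0$.

In the second class, $Y=\sigma z(U_0)$ and $M=\sigma\,\mathbb E[z(U_1)|U_0]$. Since $Q$ is even, parts 1 and 2 of Lemma 1 give the claimed bound on $S$ with $2\gamma$ in place of $3\gamma$.

The cost (3) is the entropy of the class plus the average cost within classes. That entropy is at most $\alpha\log(1/\alpha)+\alpha$. The first class costs zero. In the second, transitions depend only on $(\sigma,U_t)$, so the cost is at most $H(U_0)+\log2+2/(1-\rho^2)$. Changing the signs of $\sigma$ and $\zeta$ preserves the chain. Lemma 3(3) now gives $F$, and we absorb its excess cost in $C_0$. ∎

#### A.3.3 Proof of Proposition 1

A *configuration* is a tuple $\chi=(s,y,r,a)$, with *clock* $s$ and position $\mathrm{pos}(\chi)=(s,y)$. Let $\mathrm{next}(\chi)=(s+1,\Phi(\chi))$ if $s<L-1$, and $\mathrm{next}(\chi)=(0,0^k)$ otherwise.

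Build a NAND circuit with input $\chi$ whose wire $e$ equals $1$ exactly when $s=L-1$ and $\mathrm{Win}(y)=0$. Let $\mathcal I$ be the input wires that carry the position, and let wire $r$ carry the coin. For $i\in\mathcal I$, let wire $o(i)$ carry the corresponding bit of $\mathrm{next}(\chi)$. Define
$$\Psi:=\Psi_1(Y)+(M_0-Y_0)^2+\sum_{i\in\mathcal I}(M_i-Y_{o(i)})^2+(2M_r-Y_0)^2,\qquad Q:=(\Lambda+1)\Psi-Y_0^2 .$$
Subscripts on $Y$, $M$ and $Z$ denote wires. The model is the one that Lemma 1 gives for $Q$, with the integer $\Lambda$ chosen below.

For a latent chain, let $Z$ be a nearest point of $\mathcal Z$ to $Y$, with ties broken by a fixed rule. Let $\chi_t$ be the admissible configuration that this point encodes at date $t$, with $\chi_t=\perp$ if the point is $0$. Put $\bar\alpha=\Pr(\chi_0\ne\perp)$. The transition from date $t$ is *legal* if $\chi_t=\chi_{t+1}=\perp$, or if neither equals $\perp$ and $\mathrm{pos}(\chi_{t+1})=\mathrm{next}(\chi_t)$.

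**Lemma 6.** *Suppose $\tau:=23(\mathbb E\Psi)^{1/4}\le1$. Then $|\mathbb EY_0^2-\bar\alpha|\le3\tau$, and each transition is illegal with probability $O(m\tau)$. For every set $\mathcal Y$ of positions,*
$$\Pr(\chi_0\ne\perp,\ \mathrm{pos}(\chi_0)\in\mathcal Y)\le\mathrm{val}(|\mathcal Y|)+O(L^3m\tau). \tag{5}$$

*Proof.* Lemma 4 gives $\|Y-Z\|_2\le\tau$. Since $\bar\alpha=\mathbb EZ_0^2$, the first claim follows. Let $\bar Z=\mathbb E[Z'|X_0]$, so that $\|\bar Z-M\|_1\le\tau$. Since $(\mathbb E\Psi)^{1/2}\le\tau$, each of
$$\bar Z_0-Z_0,\qquad \bar Z_i-Z_{o(i)}\ \ (i\in\mathcal I),\qquad 2\bar Z_r-Z_0$$
has $L^1$ norm at most $4\tau$.

*Legal transitions.* By stationarity,
$$\Pr(Z_0'\ne Z_0)\le\mathbb E(Z_0'-Z_0)^2=2\,\mathbb E[Z_0(Z_0-\bar Z_0)]\le8\tau .$$
For $i\in\mathcal I$, the variable $(Z_0-2Z_{o(i)})(Z_i'-Z_{o(i)})$ has mean at most $4\tau$ and is never below $-2$. When $Z_0'=Z_0$, it equals the indicator of $Z_i'\ne Z_{o(i)}$. Hence $\Pr(Z_0'=Z_0,\ Z_i'\ne Z_{o(i)})\le20\tau$. A union bound gives the second claim.

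*Fair coins.* Let $r_t,a_t$ be the coin and move in $\chi_t$, both set to $0$ if $\chi_t=\perp$. When $Z_0'=Z_0$ we have $r_1=Z_0Z_r'$. Therefore
$$\mathbb E\Big[1\{\chi_0\ne\perp\}\,\big|\Pr(r_1=1|X_0)-\tfrac12\big|\Big]=O(\tau). \tag{6}$$

*Extracting a strategy.* Let $\mathcal A$ be the event that $\chi_{-1}$ has clock $L-1$. Let $\mathcal G$ be the event that the transitions from dates $-1,\dots,L-2$ are legal, so that $\Pr(\mathcal G^c)=O(Lm\tau)$. On $\mathcal G$, for each $s<L$, the event $\mathcal A$ occurs exactly when $\chi_s$ has clock $s$. Stationarity then gives $L\Pr(\mathcal A)\le1+O(L^2m\tau)$. It also bounds the left side of (5) by
$$\sum_{s<L}\Pr\big(\mathcal A\cap\mathcal G\cap\{\mathrm{pos}(\chi_s)\in\mathcal Y\}\big)+O(L^2m\tau). \tag{7}$$
We may assume $\Pr(\mathcal A)>0$. On $\mathcal A\cap\mathcal G$, the positions are those of the play generated by $(r_s,a_s)_{s<L}$. That play is won, because $\chi_{L-1}$ is admissible.

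Consider the strategy that draws $a_s$ from its conditional law given $\mathcal A$, $r_0,\dots,r_s$ and $a_0,\dots,a_{s-1}$, and moves arbitrarily after null histories. Let $\upsilon$ be the total variation distance between its play against fair coins and the law of $(r_s,a_s)_{s<L}$ given $\mathcal A$. These two laws differ only in the conditional laws of the coins. Couple them one step at a time. The Markov property and Jensen's inequality give
$$\Pr(\mathcal A)\,\upsilon\le\sum_{s<L}\mathbb E\Big[1_{\mathcal A}\,\big|\Pr(r_s=1|X_{s-1})-\tfrac12\big|\Big]=O(L^2m\tau).$$
The last step uses (6) and the fact that $\chi_{s-1}\ne\perp$ on $\mathcal A\cap\mathcal G$. The sum in (7) is at most $L\Pr(\mathcal A)(\mathrm{val}(|\mathcal Y|)+\upsilon)$, which proves (5). ∎

We now prove the four parts of the proposition.

*Parts 1 and 2.* Part 1 follows from Lemma 1. For part 2, repeat the protocol forever under the given strategy, with fresh coins and a uniform clock. The configurations form a stationary Markov chain $(U_t)$ with $H(U_0)=\log L+h+\log2$. All of them are admissible, every transition is legal, and the next coin is fair. Thus $\Psi=0$ and $Q=-1$ at $(z(U_0),\mathbb E[z(U_1)|U_0])$. Apply Lemma 2 and take $C_1\ge C_0+\log2$.

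*A bound for parts 3 and 4.* If $\mathbb EQ\ge0$, then $S\ge-\gamma$ and both parts hold. Suppose instead that $\mathbb EQ<0$. Since $Y_0^2\le2+\Psi$, we have $\mathbb E\Psi\le2/\Lambda$. Choose a polynomial $\Lambda$ so large that $\tau\le1$ and the terms involving $\tau$ below sum to at most $\gamma$. Lemmas 1 and 6 give
$$S\ge-\bar\alpha-3\tau-\gamma. \tag{8}$$

*Part 4.* Apply (5) to the set of all positions that occur, and use (8). A chain with at most $K$ states has at most $K$ such positions.

*Part 3.* Here each configuration is a function $\chi(\xi)$ of the latent state. Let $\mathcal Y$ be the set of positions with $\nu_0$-probability at least $1/K$, so that $|\mathcal Y|\le K$. Let $\mathcal E$ be the set of pairs $(\xi,\xi')$ such that neither configuration is $\perp$ and
$$\mathrm{pos}(\chi(\xi'))=\mathrm{next}(\chi(\xi))\notin\mathcal Y,\qquad \xi'^2\le2\log(1/\gamma).$$
Lemma 6 and the Gaussian tail bound give
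$$F(\mathcal E)\ge\bar\alpha-\mathrm{val}(K)-\gamma-O(L^3m\tau). \tag{9}$$
For each $\xi$, the section of $\mathcal E$ has $\nu_0$-probability at most $1/K$. The reference transition density relative to $\nu_0$ is at most $e^{\xi'^2/2}/\sqrt{1-\rho^2}$. Hence $F_0(\mathcal E)\le1/(\gamma K\sqrt{1-\rho^2})$.

Data processing and the inequality $(1-p)\log(1-p)\ge-p$ give
$$D_{KL}(F\|F_0)\ge F(\mathcal E)\Big(\log\frac{F(\mathcal E)}{F_0(\mathcal E)}-1\Big).$$
Take $C_1\ge1-\frac12\log(1-\rho^2)$. Then either $F(\mathcal E)<\gamma$ or $F(\mathcal E)\le D_{KL}(F\|F_0)/(\log(\gamma^2K)-C_1)$. Combining this with (8) and (9) proves part 3. ∎

### A.4 Proofs in Sections 4 and 5

#### A.4.1 Proof of Theorems 2 and 3

Both proofs apply Proposition 1 with $\gamma=\alpha/1000$ and then replace $S$ by $1+3S/\alpha$. To make this replacement, multiply the weights by $3/\alpha$. Then add a state of weight $1$ that pays $1$ under both actions and moves to $\dagger$, and give $\dagger$ weight $-1$.

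The new reference value is within $0.006$ of $1$. Proposition 1(2), when it applies, gives a value below $-1$. Proposition 1(4) gives a value of at least $0.991$ whenever $\mathrm{val}(K)\le\gamma$.

*Theorem 2.* Every language in PSPACE has a public-coin interactive proof with a polynomial-time verifier, perfect completeness and, after repetition, soundness error $2^{-n}$ (Shamir, 1992). Let the protocol record the transcript and apply the verifier's final test. Its width $k$ and length $L$ are polynomial in $n$. Put $\alpha=(k+L+n)^{-2}$.

On inputs in the language, a deterministic winning prover is a Markov strategy with $h\le k\log2$. For large $n$, the divergence in Proposition 1(2) is at most $\delta$. On other inputs, $\mathrm{val}(\infty)\le2^{-n}\le\gamma$.

*Theorem 3.* Let the protocol copy $2k$ coins into the register, keep them, and always declare a win. Put $\alpha=k^{-2}$, and let $L$ be the least power of two above $4k/\gamma$. Then $h\le2k\log2$, so the divergence in Proposition 1(2) is $O(1/k)$. From step $2k$ on, the register is uniform on $2^{2k}$ values. Hence $\mathrm{val}(2^k)\le2k/L+2^{-k}\le\gamma$ for large $k$. ∎

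#### A.4.2 Proof of Corollary 1

Membership is Theorem 1(1) with $\mu=0$ and $\bar s=1$.

For hardness, take the NEXP instances of Section A.2.2. They satisfy $S(F_0)\ge-2\gamma>\bar s$. In a yes instance, Lemma 3(4) and the intermediate value theorem therefore give a symmetric $F\in\mathcal F_\delta$ with $S(F)=\bar s$. By Lemma 1(1), $|\sum_x\mu(x)V(x,\xi)|\le\bar R$ for a polynomial $\bar R$.

Add a state $x^*$ with zero utilities. Its two actions move to $x$ with probabilities $\eta\mu(x)_+/\beta$ and $\eta\mu(x)_-/\beta$ respectively, and otherwise to $\dagger$. Expanding the logistic function shows that its average CCP for action 1 is within $\eta^3\bar R^3$ of $\frac12+\frac\eta4S(F)$.

Put $\epsilon'=\eta\epsilon/16$. Choose an inverse polynomial $\eta$ for which the probabilities are valid and $\eta^3\bar R^3\le\epsilon'$. Set the data for action 1 at $x^*$ to $\frac12+\frac\eta4\bar s$, and set the data at the old states within $\epsilon'$ of $P(F_0)$. A yes instance is then matched within $\epsilon'$. In a no instance, every $F\in\mathcal F_\delta$ misses the data at $x^*$ by more than $3\epsilon'$. ∎

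#### A.4.3 Proof of Corollary 2

Some language decidable in exponential time is not decidable in time $O(2^n)$ (Hartmanis and Stearns, 1965). Theorem 1(1) reduces it to instances of size $N=O(n^a)$ for some $a$. An algorithm running in time $O(2^{N^{1/(2a)}})$ would decide it in time $2^{O(\sqrt n)}$, a contradiction. The second claim follows from Theorem 1(1) and NP $\ne$ NEXP (Cook, 1973). ∎
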